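\documentclass[aip,cha,10pt,onecolumn]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Multistability of idle, lossless power grids: The exact connectivity threshold in the third-order model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The criteria of B\"ottcher, Witthaut and Rydin Gorj\~ao for the third-order model of synchronous machines use the algebraic connectivity to certify that one given equilibrium is stable.
This article determines how much connectivity is needed to certify that no other equilibrium is stable.
The main result concerns lossless grids without power injections, equilibria with positive voltages, and parameters for which the no-load voltages do not diverge.
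Let $\kappa$ be the algebraic connectivity in units of the voltage stiffness of the machines.
Over all grids of $N\ge5$ machines that have a second stable equilibrium, the supremum of $\kappa$ is exactly $\cos(2\pi/N)/[1+\cos(2\pi/N)]$, and the uniform ring is the only extremal grid.
Thus $\kappa\ge1/2$ suffices for every size and topology, and no smaller constant does.
Above the threshold, uniqueness among equilibria with voltages bounded away from zero persists for losses and injections below a grid-dependent bound.
Two examples show that such a bound is needed.
A loss factor $\ell$ admits stable loop flows up to $\kappa=(1+4\ell^2)/(2+5\ell^2)$ for suitable machines, and large injections admit two stable equilibria at arbitrarily large $\kappa$.
\end{abstract}

\maketitle

\begin{quotation}
A meshed power grid can settle into a state in which power circulates around a loop and serves no consumer.
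In models with fixed voltages, reinforcing all lines by a common factor never removes such a state.
This changes once the voltages are allowed to move: the circulating current depresses them, and if the lines are strong enough the loop flow breaks down.
This article finds the exact strength at which the breakdown is guaranteed, in every lossless grid of third-order machines that carries no load.
The answer involves one eigenvalue, which is computed from the line and machine data by linear algebra, and the worst case is a ring of identical machines.
Ohmic losses can postpone the breakdown.
\end{quotation}

\section{Introduction}\label{sec:I}

A stability assessment of a power grid usually starts from the desired operating point.
After a large disturbance, however, the grid may relax to a different stable equilibrium.
Korsak gave an early example~\cite{Korsak}.
For fixed voltage magnitudes, such equilibria have been related in detail to flows around the cycles of the network~\cite{Delabays,Manik,Jafarpour}, and losses are known to create further ones~\cite{Balestra}.

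The third-order model adds the dynamics of the voltages to the swing equations~\cite{Schmietendorf}.
Sharafutdinov \textit{et al.}~\cite{Sharafutdinov} derived stability criteria for this model in terms of the algebraic connectivity, and B\"ottcher, Witthaut and Rydin Gorj\~ao~\cite{BWR} extended them to leading order in the Ohmic losses.
Later work has re-examined the routes to instability~\cite{Thuemler} and has produced local certificates for machines and inverters~\cite{Niehues,Bacic}.
All these criteria are evaluated at a known equilibrium.
Ref.~\cite{BWR} points out that other equilibria may coexist, and follows a single branch.
We ask how far a connectivity criterion can be strengthened to exclude them.

The closest results come from the theory of coupled oscillators.
Identical Kuramoto oscillators have no spurious stable states on good expanders~\cite{Abdalla}, or whenever the condition number of the Laplacian is below two.
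The latter was proved by Rakoto Endor and Waldspurger~\cite{REW} and extended to normalised Laplacians by McRae~\cite{McRae}.
In Section~\ref{sec:V} we transfer this theorem to lossless third-order grids without injections, where it gives the sufficient condition $\kappa\ge1$ on a dimensionless connectivity $\kappa$.
A sufficient condition with the same constant is known for Stuart--Landau networks~\cite{PDPR}.

We show that for these grids, and equilibria with positive voltages, the exact threshold is
\begin{equation}\label{eq:kn}
  \kappa_n=\frac{\cos(2\pi/n)}{1+\cos(2\pi/n)}<\frac12 ,
\end{equation}
where $n\ge4$ bounds the length of the cycles.
For instance, $\kappa_4=0$ and $\kappa_6=1/3$.
Every grid with $\kappa>\kappa_n$ has exactly one stable equilibrium, while the uniform ring of $n\ge5$ machines has several for every $\kappa<\kappa_n$.
Lines and machines may be arbitrarily heterogeneous, subject to the standard condition~\eqref{eq:standing} below.

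Section~\ref{sec:II} describes the model and defines $\kappa$, and Section~\ref{sec:III} reduces stability to a quadratic form.
Section~\ref{sec:IV} contains the two main lemmata, an identity for this form and an inequality for loop flows.
Section~\ref{sec:V} derives the threshold and its consequences for lossy and loaded grids.
Section~\ref{sec:VI} gives the examples that limit any further improvement, and Section~\ref{sec:VII} concludes.

\section{Modelling power grids with voltage dynamics}\label{sec:II}

\subsection{Third-order model}

Machine $j=1,\dots,N$ has a rotor angle $\delta_j$ and a transient voltage $E_j$, which obey~\cite{Schmietendorf,BWR}
\begin{equation}\label{eq:model}
\begin{aligned}
 M_j\ddot\delta_j+D_j\dot\delta_j&=P^m_j-\sum_k E_jE_k\left[B_{jk}\sin\delta_{jk}+G_{jk}\cos\delta_{jk}\right],\\
 T_j\dot E_j&=E^f_j-E_j+\Delta X_j\sum_k E_k\left[B_{jk}\cos\delta_{jk}-G_{jk}\sin\delta_{jk}\right],
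\end{aligned}
\end{equation}
with $\delta_{jk}=\delta_j-\delta_k$.
The signs follow the definitions of electrical power and current in Ref.~\cite{BWR}, so that resistive lines dissipate power.
The inertia $M_j$, damping $D_j$, relaxation time $T_j$, field voltage $E^f_j$ and reactance difference $\Delta X_j=X_j-X'_j$ are positive.
The nodal admittance matrix $G+iB$ is symmetric, with $B_{jk}\ge0$ for $j\ne k$.
The pairs $j\ne k$ with $B_{jk}>0$ are the lines, and they form a connected graph on $N\ge2$ nodes.
The grid is \emph{lossless} if $G=0$ and \emph{idle} if all $P^m_j=0$.

With $X=\diag(\Delta X_j)$, we assume throughout that
\begin{equation}\label{eq:standing}
  X^{-1}-B\ \text{ is positive definite.}
\end{equation}
This excludes the divergence of the no-load voltages.
It follows from the condition $\Delta X_j^{-1}>\sum_kB_{jk}$ of Corollary~1 in Ref.~\cite{BWR}, and it always holds in the absence of shunts, i.e., if $\sum_kB_{jk}=0$.

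\subsection{A dimensionless connectivity}

A positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse.
Hence the no-load voltages $E^*=(X^{-1}-B)^{-1}X^{-1}E^f$ are positive.
Define line weights and voltage stiffnesses by
\begin{equation*}
  w_{jk}=B_{jk}E^*_jE^*_k\quad(j\ne k),\qquad m_j=E^*_jE^f_j/\Delta X_j .
\end{equation*}
Let $L$ be the graph Laplacian with weights $w_{jk}$, and let $m=\diag(m_j)$.
The matrix $L$ is the Laplacian $\Lambda$ of Ref.~\cite{BWR}, evaluated at equal angles and voltages $E^*$.
Comparing off-diagonal entries and row sums gives
\begin{equation}\label{eq:rescale}
  \diag(E^*)\,(X^{-1}-B)\,\diag(E^*)=L+m .
\end{equation}

The \emph{connectivity} $\kappa>0$ is the second smallest eigenvalue of $m^{-1/2}Lm^{-1/2}$.
For identical machines without shunts, it is $\Delta X$ times the algebraic connectivity of the network with weights $B_{jk}$.
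Writing $\|x\|^2=\sum_jm_j|x_j|^2$, every $v\in\mathbb C^N$ satisfies
\begin{equation}\label{eq:poincare}
  v^\dagger Lv=\sum_{\text{lines}}w_{jk}|v_j-v_k|^2\ \ge\ \kappa\,\|v-p\|^2,\qquad p=\frac{\sum_jm_jv_j}{\sum_jm_j}.
\end{equation}
All positive values of $w_{jk}$ and $m_j$ can be realised, by taking $B=-L$, $E^f_j=1$ and $\Delta X_j=1/m_j$.

\section{Equilibria and linear stability}\label{sec:III}

\subsection{Equilibrium states}

An \emph{equilibrium} is a solution of~\eqref{eq:model} in which all angles advance at a common constant frequency $\Omega$ and all voltages are constant and \emph{positive}.
As in Ref.~\cite{BWR}, solutions with negative voltages are regarded as unphysical, and equilibria that differ by a global phase are identified.
The global phase gives the Jacobian a zero eigenvalue.
An equilibrium is \emph{stable} if the other $3N-1$ eigenvalues have negative real part, and \emph{unstable} if some eigenvalue has positive real part.

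Introduce the variables
\begin{equation*}
  r_j=E_j/E^*_j,\qquad z_j=e^{i\delta_j},\qquad v_j=r_jz_j,
\end{equation*}
and the constants $\tau_j=T_j(E_j^*)^2/\Delta X_j$.
By~\eqref{eq:rescale}, the lossless equations become
\begin{equation}\label{eq:gradient}
  M_j\ddot\delta_j+D_j\dot\delta_j=P^m_j-\frac{\partial U}{\partial\delta_j},\qquad
  \tau_j\dot r_j=-\frac{\partial U}{\partial r_j},\qquad
  U=\frac12v^\dagger Lv+\frac12\sum_jm_j(1-r_j)^2 .
\end{equation}
Here $\partial U/\partial\delta_j=\Im[\bar v_j(Lv)_j]$ and $\partial U/\partial r_j=\Re[\bar z_j(Lv)_j]-m_j(1-r_j)$.
The equilibria of a lossless grid therefore solve
\begin{equation}\label{eq:equil}
  (Lv)_j=z_j\left[m_j(1-r_j)+iP_j/r_j\right],\qquad P_j=P^m_j-D_j\Omega .
\end{equation}
The $P_j$ sum to zero, so in an idle, lossless grid $\Omega=0$ and all $P_j=0$.
Such a grid has exactly one equilibrium with equal angles, the \emph{in-phase state} $v_j=1$.

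\subsection{The stability form}

Move an equilibrium along $(\delta+t\xi,\,r+t\epsilon)$ with $\xi,\epsilon\in\mathbb R^N$.
At $t=0$, the first derivative of $v_j$ is $W_j=z_j(\epsilon_j+ir_j\xi_j)$ and the second is $z_j(2i\epsilon_j\xi_j-r_j\xi_j^2)$.
Using~\eqref{eq:equil}, the second derivative of $U$ is
\begin{equation}\label{eq:Q}
  \cQ(\xi,\epsilon)=W^\dagger LW+\sum_j\left[m_j\epsilon_j^2-m_jr_j(1-r_j)\xi_j^2+2P_j\epsilon_j\xi_j/r_j\right].
\end{equation}
Up to the rescaling of the voltages, $-\cQ$ is the quadratic form of the reduced Jacobian $\Xi$ of Refs.~\cite{Sharafutdinov,BWR}.

\begin{lemma}\label{lem:basic}
At an equilibrium of a lossless grid the following hold.
\begin{itemize}
\item[(a)] If $\cQ$ is positive definite on the subspace $\sum_j\xi_j=0$, the equilibrium is stable.
\item[(b)] If $\cQ$ takes a negative value, the Jacobian has a real positive eigenvalue.
\item[(c)] $r_j\le1$ for all $j$.
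\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the sufficiency statement of Lemma~2 in Ref.~\cite{Sharafutdinov}; see also Lemma~1 in Ref.~\cite{BWR}.
For (b), a number $\mu$ is an eigenvalue exactly if the matrix of $\cQ$ plus $\diag(\mu^2M_j+\mu D_j,\ \mu\tau_j)$ is singular.
The smallest eigenvalue of this symmetric matrix is negative at $\mu=0$ and positive for large real $\mu$, so it vanishes at some $\mu>0$.
For (c), at a node where $r_j$ is largest, Eq.~\eqref{eq:equil} gives $m_j(1-r_j)=\sum_{k\ne j}w_{jk}(r_j-r_k\cos\delta_{jk})\ge0$.
\end{proof}

At the in-phase state, $\cQ=\xi^\top L\xi+\epsilon^\top(L+m)\epsilon$, so this state is always stable.

\section{Analytic instability results}\label{sec:IV}

\subsection{Two perturbations and an identity}

To show that an unknown equilibrium is unstable, we need perturbations built from the equilibrium itself.
For Kuramoto networks, the customary choice is $\xi_j=\sin\delta_j$ and $\xi_j=\cos\delta_j$~\cite{LXB}, and the certificate of Ref.~\cite{REW} adds a correction proportional to the mean field.
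We borrow both ideas.
The new ingredient is a coupled motion of angles and voltages for which the remainder is a sum of non-negative terms.

Choose the global phase so that the mean $p$ in~\eqref{eq:poincare} is real and non-negative.
Fix a parameter $c\in[0,1]$ and set
\begin{equation*}
  \gamma=\frac1{1+c},\qquad\sigma=1-\gamma=\frac c{1+c},\qquad e_j=\sigma r_j-(1-r_j).
\end{equation*}
Let $\cQ_1$ and $\cQ_2$ be the values of $\cQ$ at the perturbations
\begin{equation}\label{eq:tests}
\begin{aligned}
 \xi^{(1)}_j&=(\gamma+1/r_j)\sin\delta_j, &\qquad \epsilon^{(1)}_j&=\sigma p\,r_j-(1-\gamma r_j)\cos\delta_j,\\
 \xi^{(2)}_j&=(\gamma+1/r_j)\cos\delta_j, & \epsilon^{(2)}_j&=(1-\gamma r_j)\sin\delta_j .
\end{aligned}
\end{equation}
Define a sum over the nodes and a sum over the lines,
\begin{align}
 \cS&=\sum_jm_j\left[3\,|e_jz_j-\sigma p|^2+(1-r_j)\left(e_j^2/r_j+\sigma^2p^2\right)\right],\label{eq:S}\\
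 \cR&=\sum_{\text{lines}}w_{jk}\left[(1+2c)(r_j-r_k)^2+4r_jr_k(1-\cos\delta_{jk})(c-\cos\delta_{jk})\right].\label{eq:R}
\end{align}
Lemma~\ref{lem:basic}(c) shows that $\cS\ge0$.

\begin{lemma}\label{lem:identity}
At every equilibrium of a lossless grid, with arbitrary injections,
\begin{equation}\label{eq:identity}
 \cQ_1+\cQ_2+\cS+2\gamma^2\cR
 =4\sigma\Big[\sigma\|v-p\|^2-v^\dagger Lv+p\sum_jP_j\left(\gamma+2/r_j\right)\sin\delta_j\Big].
\end{equation}
\end{lemma}

\begin{proof}
We omit the node index in sums.
Let $y_j=r_jz_j^2$.
Multiply~\eqref{eq:equil} by $\bar v_j$, by $\bar y_j$ and by $1$, sum over $j$ and take real parts.
This gives
\begin{align}
 v^\dagger Lv&=\sum mr(1-r),\label{eq:m1}\\
 \Re\,y^\dagger Lv&=\sum\left[mr(1-r)\cos\delta+P\sin\delta\right],\label{eq:m2}\\
 \sum m(1-r)\cos\delta&=\sum (P/r)\sin\delta.\label{eq:m3}
\end{align}
On each line,
\begin{align*}
 |v_j-v_k|^2&=(r_j-r_k)^2+2r_jr_k(1-\cos\delta_{jk}),\\
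 |y_j-y_k|^2&=(r_j-r_k)^2+4r_jr_k(1-\cos\delta_{jk})(1+\cos\delta_{jk}),
\end{align*}
so that $\cR=(2/\gamma)\,v^\dagger Lv-y^\dagger Ly$.

The perturbations~\eqref{eq:tests} have $W^{(1)}_j=\gamma y_j+\sigma pv_j-1$ and $W^{(2)}_j=i(\gamma y_j+1)$.
Since $L$ annihilates constants, the two terms $W^\dagger LW$ add up to
\begin{equation*}
 (4\gamma+\sigma^2p^2)\,v^\dagger Lv+2\gamma\sigma p\,\Re\,y^\dagger Lv-2\gamma^2\cR .
\end{equation*}
At each node,
\begin{align*}
 (\epsilon^{(1)})^2+(\epsilon^{(2)})^2&=(1-\gamma r)^2-2\sigma pr(1-\gamma r)\cos\delta+\sigma^2p^2r^2,\\
 (\xi^{(1)})^2+(\xi^{(2)})^2&=(1+\gamma r)^2/r^2,\\
 \epsilon^{(1)}\xi^{(1)}+\epsilon^{(2)}\xi^{(2)}&=\sigma p(1+\gamma r)\sin\delta .
\end{align*}
Insert these expressions in~\eqref{eq:Q} and use~\eqref{eq:m1} and~\eqref{eq:m2} to obtain
\begin{equation}\label{eq:step}
 \cQ_1+\cQ_2+2\gamma^2\cR=\sum m\left[g-2\sigma^2pr\cos\delta+\sigma^2p^2r\right]+\sigma p\sum P\,(4\gamma+2/r)\sin\delta,
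\end{equation}
where
\begin{align*}
 g&=4\gamma r(1-r)+(1-\gamma r)^2-(1-r)(1+\gamma r)^2/r\\
  &=-1/r+2\sigma+(1-\sigma)(3+\sigma)r-2(1-\sigma^2)r^2\\
  &=4\sigma re-(2+1/r)e^2 .
\end{align*}
The definition of $p$ gives $\sum mr\cos\delta=p\sum m$ and $\sum mr^2=\|v-p\|^2+p^2\sum m$.
Together with~\eqref{eq:m1} and~\eqref{eq:m3}, this yields
\begin{align*}
 \sum mre&=\sigma\|v-p\|^2-v^\dagger Lv+\sigma p^2\sum m,\\
 \sum me\cos\delta&=\sigma p\sum m-\sum (P/r)\sin\delta .
\end{align*}
By the first relation, the first sum on the right of~\eqref{eq:step} equals
\begin{equation*}
 4\sigma\left(\sigma\|v-p\|^2-v^\dagger Lv\right)-\sum m\left[(2+1/r)e^2-\sigma^2p^2(2+r)\right].
\end{equation*}
By the second relation, expanding the square in~\eqref{eq:S} gives
\begin{equation*}
 \cS=\sum m\left[(2+1/r)e^2-\sigma^2p^2(2+r)\right]+6\sigma p\sum (P/r)\sin\delta .
\end{equation*}
Adding $\cS$ to~\eqref{eq:step} proves~\eqref{eq:identity}.
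\end{proof}

\subsection{An inequality for loop flows}

For $c=1$, every term of $\cR$ is non-negative.
For $c<1$, lines with a small angle difference can contribute negatively.
In an idle grid, however, all power flows around cycles, and the angle differences along a short cycle cannot all be small.

\begin{lemma}\label{lem:cycles}
Consider an equilibrium of an idle, lossless grid in which no cycle has more than $n\ge4$ lines, and let $c=\cos(2\pi/n)$.
Then $\cR\ge0$.
If $\cR=0$, then all $r_j$ are equal, and every line with $z_j\ne z_k$ lies on a cycle of exactly $n$ lines along which the angle changes in equal steps of $2\pi/n$.
\end{lemma}

\begin{proof}
The terms $(1+2c)(r_j-r_k)^2$ are non-negative, and they all vanish only if $r$ is constant.
It remains to consider
\begin{equation*}
 \cR'=\sum_{\text{lines}}w_{jk}r_jr_k(1-\cos\delta_{jk})(c-\cos\delta_{jk}).
\end{equation*}
A line with $z_j=z_k$ contributes zero, and a line with $z_j=-z_k$ contributes a positive amount.
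Orient each remaining line from $j$ to $k$ so that $\delta_{jk}$ equals some $\theta\in(0,\pi)$ modulo $2\pi$.
It carries the flow $F=w_{jk}r_jr_k\sin\theta>0$ and contributes $Ff(\theta)$, where
\begin{equation*}
 f(\theta)=\frac{(1-\cos\theta)(c-\cos\theta)}{\sin\theta}=(1+c)\tan\frac\theta2-\sin\theta .
\end{equation*}
The first expression shows that $f$ vanishes at $2\pi/n$ and is positive on $(2\pi/n,\pi)$.
The second shows that $f$ is strictly convex on $(0,\pi)$.

Since all $P_j=0$, the flow is conserved at each node.
It is therefore a sum of constant positive flows around directed simple cycles.
Take one of these cycles, with angles $\theta_1,\dots,\theta_q$ and $q\le n$.
The angles add up to a positive multiple of $2\pi$, so their mean $\bar\theta$ lies in $[2\pi/n,\pi)$.
Jensen's inequality gives
\begin{equation*}
 f(\theta_1)+\dots+f(\theta_q)\ge qf(\bar\theta)\ge0,
\end{equation*}
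with equality throughout only if $q=n$ and all angles equal $2\pi/n$.
Multiplying by the flow of the cycle and summing over the cycles proves both claims.
\end{proof}

\section{Explicit uniqueness criteria}\label{sec:V}

\subsection{Idle, lossless grids}

We call a grid a \emph{uniform ring} if its graph is a cycle, all its line weights $w_{jk}$ are equal, and all $m_j$ are equal.

\begin{theorem}\label{thm:main}
Consider an idle, lossless grid of $N$ machines that satisfies~\eqref{eq:standing} and in which no cycle has more than $n\ge4$ lines.
If
\begin{equation*}
 \kappa>\kappa_n=\frac{\cos(2\pi/n)}{1+\cos(2\pi/n)},
\end{equation*}
then the in-phase state is stable, and every other equilibrium with positive voltages has a real positive eigenvalue.
If $N\ge5$ and $\kappa=\kappa_N$, the same conclusion holds unless the grid is a uniform ring.
In particular, it holds for all $N$ and all topologies if $\kappa\ge1/2$.
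\end{theorem}

\begin{proof}
Suppose that an equilibrium other than the in-phase state has no real positive eigenvalue.
Then $\|v-p\|>0$, and $\cQ_1,\cQ_2\ge0$ by Lemma~\ref{lem:basic}(b).
Take $c=\cos(2\pi/n)$, so that $\sigma=\kappa_n$.
We have $\cS\ge0$, and $\cR\ge0$ by Lemma~\ref{lem:cycles}.
Lemma~\ref{lem:identity} and~\eqref{eq:poincare} give
\begin{equation}\label{eq:chain}
 0\le\cS+2\gamma^2\cR\le4\kappa_n(\kappa_n-\kappa)\,\|v-p\|^2 .
\end{equation}
For $n\ge5$ we have $\kappa_n>0$, so~\eqref{eq:chain} contradicts $\kappa>\kappa_n$.
For $n=4$ we have $\sigma=0$, and~\eqref{eq:chain} gives $\cS=0$.
Then all $r_j=1$, and $v$ is constant by~\eqref{eq:m1}, which is again a contradiction.

Now let $n=N\ge5$ and $\kappa=\kappa_N$.
Then~\eqref{eq:chain} forces $\cR=0$.
Some line has $z_j\ne z_k$, so by Lemma~\ref{lem:cycles} there is a cycle through all $N$ nodes with angle steps $2\pi/N$, and all $r_j$ have the same value $r$.
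A further line would have an angle difference other than $0$ and $\pm2\pi/N$, which the same lemma excludes.
The graph is therefore a cycle.
Conservation of the flow makes all line weights equal to some $w$.
Finally, Eq.~\eqref{eq:equil} gives $m_j(1-r)=2wr(1-c)>0$, so all $m_j$ are equal.
\end{proof}

The criterion does not involve the inertia, the damping or the relaxation times, and no nonlinear equation has to be solved to apply it.
It has no counterpart for fixed voltages, which correspond to $\Delta X_j\to0$ and thus to $\kappa\to0$.

For comparison, we work out what the condition-number theorem gives.
For unit phasors $z_j$, let
\begin{equation*}
 \widetilde U(z)=\min_{v\in\mathbb C^N}\tfrac12\left(v^\dagger Lv+\|v-z\|^2\right)=\tfrac12z^\dagger\widetilde Lz,\qquad\widetilde L=m-m(L+m)^{-1}m .
\end{equation*}
The minimiser $v=(L+m)^{-1}mz$ satisfies $U(v)\le\widetilde U(z)$, with equality at the equilibria of the idle grid.
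A local minimum of $U$ is therefore a local minimum of the Kuramoto energy $\widetilde U$.
Theorem~2.1 of Ref.~\cite{McRae} excludes spurious minima if the ratio of the largest to the second smallest eigenvalue of $m^{-1/2}\widetilde Lm^{-1/2}$ is below two.
This ratio is less than $1+1/\kappa$ and can be arbitrarily close to it.
The resulting condition on $\kappa$ is $\kappa\ge1$.
Theorem~\ref{thm:main} lowers it by a factor of two for large grids, and by a factor of three for six machines.

\subsection{Weak losses and weak injections}

\begin{cor}\label{cor:weak}
Fix the susceptances and the machine parameters of a grid as in Theorem~\ref{thm:main} with $\kappa>\kappa_n$, and fix $\eta\in(0,1)$.
There is an $\varepsilon>0$, depending on the grid and on $\eta$, such that the following holds whenever all $|G_{jk}|\le\varepsilon$ and $|P_j^m|\le\varepsilon$.
Among the equilibria of~\eqref{eq:model} with all $E_j\ge\eta E_j^*$, exactly one is stable and all others are unstable.
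\end{cor}

\begin{proof}
At the in-phase state of the idle, lossless grid, the equilibrium equations have the linearisation
\begin{equation*}
 (\xi,\epsilon,\Omega)\mapsto\big((L\xi)_j+D_j\Omega,\ ((L+m)\epsilon)_j\big)_{j=1,\dots,N}.
\end{equation*}
It is invertible on $\sum_j\xi_j=0$.
By the implicit function theorem, a fixed neighbourhood of this state contains exactly one equilibrium for small $\varepsilon$.
That equilibrium is stable by continuity of the eigenvalues.

For an arbitrary equilibrium, multiply the voltage equation by $E_j/\Delta X_j$ and sum over $j$.
The terms with $G$ cancel by symmetry, and one finds $\sum_jm_jr_j=v^\dagger(L+m)v\ge\sum_jm_jr_j^2$.
The voltages are thus uniformly bounded.
Summing the swing equations then shows that $\Omega\to0$ as $\varepsilon\to0$.

If the claim failed, there would be a sequence $\varepsilon\to0$ and equilibria outside the neighbourhood that have all $r_j\ge\eta$ and are not unstable.
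A subsequence would converge to an equilibrium of the idle, lossless grid that is neither in phase nor unstable.
This contradicts Theorem~\ref{thm:main}.
\end{proof}

\subsection{Arbitrary injections}

The constant $1/2$ also has a meaning for loaded grids.
Above it, the phasor differences across the lines of a stable equilibrium are bounded in terms of the injections and the voltage magnitudes, with a factor that does not depend on $N$.

\begin{cor}\label{cor:load}
In a lossless grid with $\kappa>1/2$ and arbitrary injections, every equilibrium that is not unstable satisfies
\begin{equation*}
 \sum_{\text{lines}}w_{jk}|v_j-v_k|^2\le\frac{25\,\kappa}{(2\kappa-1)^2}\sum_j\frac{P_j^2}{m_jr_j^4}.
\end{equation*}
\end{cor}

\begin{proof}
Take $c=1$, so that $\sigma=\gamma=1/2$ and the left-hand side of~\eqref{eq:identity} is non-negative.
Since $p\le1$, $r_j\le1$ and $r_j|\sin\delta_j|\le|v_j-p|$, the Cauchy--Schwarz inequality gives
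\begin{equation*}
 2v^\dagger Lv-\|v-p\|^2\le p\sum_jP_j(1+4/r_j)\sin\delta_j\le5\,\|v-p\|\Big(\sum_j\frac{P_j^2}{m_jr_j^4}\Big)^{1/2}.
\end{equation*}
Use $\|v-p\|^2\le v^\dagger Lv/\kappa$ on both sides and solve for $v^\dagger Lv$.
\end{proof}

\section{Tightness of the criteria}\label{sec:VI}

\subsection{Rings without and with losses}

Consider an idle ring of $N\ge5$ identical machines with $E^f=\Delta X=1$, no shunts, line susceptance $w$, and $G=-\ell B$.
Here $\ell\ge0$ is the loss factor used in the numerical study of Ref.~\cite{BWR}.
Then $E_j^*=m_j=1$ and $\kappa=2w(1-c)$, where $c=\cos\theta$ and $\theta=2\pi/N$.
Besides the in-phase state, the ring has the loop flows
\begin{equation}\label{eq:twisted}
 \delta_j=\pm j\theta+\Omega t,\qquad r_j=r=\frac1{1+\kappa},\qquad\Omega=-\frac{\ell\kappa r^2}{D}.
\end{equation}
Their analysis is a discrete version of the classical calculation of the Eckhaus instability~\cite{Tuckerman}.

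\begin{lemma}\label{lem:ring}
Suppose that
\begin{equation}\label{eq:ringcond}
 \frac1\kappa>1+\frac{(1+\ell^2)\,c}{c^2+\ell^2(1+c)^2}.
\end{equation}
\begin{itemize}
\item[(a)] For $\ell=0$, this condition reads $\kappa<\kappa_N$. At the loop flows, $\cQ$ is then positive definite on $\sum_j\xi_j=0$, so they are stable for all $M,D,T>0$.
\item[(b)] For $\ell>0$ and any $D>0$, the loop flows and the in-phase state are all stable if $M$ is sufficiently small and, given $M$, the time $T$ is sufficiently large.
\end{itemize}
\end{lemma}

\begin{proof}
By reflection, it suffices to treat the upper sign in~\eqref{eq:twisted}.
Write $\bar v_j(Lv)_j=Q^0_j+iP^0_j$.
Equations~\eqref{eq:model} become
\begin{equation*}
 M\ddot\delta_j+D\dot\delta_j=-(P_j^0+\ell Q_j^0),\qquad Tr_j\dot r_j=r_j-r_j^2-(Q_j^0-\ell P_j^0).
\end{equation*}
Perturb $\delta_j$ by $\xi e^{ij\varphi}$ and $r_j$ by $rue^{ij\varphi}$, where $\varphi$ is a multiple of $2\pi/N$.
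With
\begin{equation*}
 a=2c(1-\cos\varphi),\qquad b=2\sin\theta\sin\varphi,\qquad d=2(1-c),
\end{equation*}
the amplitudes of the perturbations of $P^0$ and $Q^0$ are $wr^2(a\xi-ibu)$ and $wr^2[ib\xi+(a+2d)u]$.
That of $r_j-r_j^2$ is $r^2(wd-1)u$.
Hence
\begin{equation*}
 \begin{pmatrix}M\ddot\xi+D\dot\xi\\ Tr^2\dot u\end{pmatrix}=-wr^2K\begin{pmatrix}\xi\\u\end{pmatrix},\qquad
 K=\begin{pmatrix}1&\ell\\-\ell&1\end{pmatrix}\begin{pmatrix}a&-ib\\ib&a+2d\end{pmatrix}+\begin{pmatrix}0&0\\0&1/w-d\end{pmatrix}.
\end{equation*}
The mode $\varphi=0$ has the eigenvalues $0$, $-D/M$ and $-(1+wd)/T$.
For every other mode, $\Re K_{11}=a>0$.
Since $a(a+2d)-b^2=4(1-\cos\varphi)(2c-1-\cos\varphi)$, the Schur complement of $K_{11}$ is
\begin{equation*}
 s=\frac{\det K}{K_{11}}=\frac1w-d+(1+\ell^2)\,\frac{4(1-\cos\varphi)(2c-1-\cos\varphi)}{a+i\ell b}.
\end{equation*}
For $\varphi=\pm\theta$ we have $a=cd$ and $b=\pm(1+c)d$, so that
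\begin{equation*}
 \Re s=d\left[\frac1\kappa-1-\frac{(1+\ell^2)c}{c^2+\ell^2(1+c)^2}\right]>0 .
\end{equation*}
For the remaining modes, $\cos\varphi\le2c^2-1<2c-1$, and thus $\Re s>d(1/\kappa-1)>0$.

For $\ell=0$, the matrices $K$ are, up to a positive factor, the Fourier blocks of $\cQ$ in the variables $(\xi,u)$.
They are positive definite for $\varphi\ne0$, and $K=\diag(0,d+1/w)$ for $\varphi=0$.
This proves (a).

For $\ell>0$, the eigenvalues of a mode $\varphi\ne0$ solve
\begin{equation*}
 (M\mu^2+D\mu+wr^2K_{11})(T\mu+wK_{22})=w^2r^2K_{12}K_{21}.
\end{equation*}
For small $M$, the roots of the first factor are $-wr^2K_{11}/D+O(M)$ and $-D/M+O(1)$, and both have negative real part.
As $T\to\infty$, two eigenvalues tend to these roots, and the third is $-ws/T+O(T^{-2})$.
There are finitely many modes, so the loop flows are stable.
The in-phase state is covered by the same linearisation with $\theta=0$, that is, $c=r=1$ and $b=d=0$.
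There $s=1/w+(1+\ell^2)a>0$, and the same argument applies.
\end{proof}

\begin{cor}\label{cor:sharp}
Let $N\ge5$.
Among the idle, lossless grids of $N$ machines that satisfy~\eqref{eq:standing} and have more than one stable equilibrium, the supremum of $\kappa$ is $\kappa_N$.
The same value is obtained for grids of any size whose cycles have at most $N$ lines.
Without a restriction on size or cycles, the supremum is $1/2$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bounds and Lemma~\ref{lem:ring}(a) the lower bounds, since $\kappa_N\to1/2$.
\end{proof}

The right-hand side of~\eqref{eq:ringcond} is strictly decreasing in $\ell$.
Hence, for every $\ell>0$ and $N\ge5$, Lemma~\ref{lem:ring}(b) gives a multistable ring with $\kappa>\kappa_N$.
Letting $N\to\infty$, any criterion in terms of $\kappa$ that covers all idle grids with loss factor $\ell$ and all machine parameters must require at least
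\begin{equation}\label{eq:lossy}
 \kappa\ge\frac{1+4\ell^2}{2+5\ell^2}=\frac12+\frac34\ell^2+O(\ell^4).
\end{equation}
The shift is quadratic in $\ell$, so a treatment to linear order in the losses does not detect it.
It is nevertheless substantial in the range $\ell\le0.6$ studied in Ref.~\cite{BWR}.
For a ring of six machines at $\ell=0.6$, condition~\eqref{eq:ringcond} holds up to $\kappa\approx0.61$, compared with $1/3$ without losses.

\subsection{Heavily loaded grids}

For large injections, no value of $\kappa$ guarantees uniqueness.
The following example uses the injections to push two voltages close to zero and ties a ring to these nodes.
It marks a limit of the criterion and is not meant as a realistic operating point.

\begin{lemma}\label{lem:heavy}
For every $A>0$ there is a lossless grid with $\kappa>A$ and balanced injections that has at least two stable equilibria.
\end{lemma}

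\begin{proof}
We prescribe $w_{jk}$ and $m_j$ directly, fix $\delta_1=0$, and let machine~1 balance all other injections.
By Lemma~\ref{lem:basic}(a), the non-degenerate local minima of the potential $U-\sum_jP^m_j\delta_j$ with positive voltages are stable equilibria.

\emph{Attaching machines.}
Suppose that a grid has $\kappa>A$ and that its potential $U_0(x)$ has such a minimum $x_0$.
Attach new machines with coordinates $x'$, and multiply their line weights, stiffnesses and injections by $\varepsilon>0$.
The potential becomes $U_0(x)+\varepsilon U_1(x,x')$.
Let $x_0'$ be a non-degenerate local minimum of $U_1(x_0,\cdot)$.
The equations $\nabla U_0+\varepsilon\nabla_xU_1=0$ and $\nabla_{x'}U_1=0$ have an invertible, block triangular Jacobian at $(x_0,x'_0)$ for $\varepsilon=0$, so this solution continues to small $\varepsilon$.
After a rescaling of the new coordinates, the Hessian tends to a positive definite block diagonal matrix as $\varepsilon\to0$.
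The continued solution is thus a non-degenerate local minimum.

Likewise, $m^{-1/2}Lm^{-1/2}$ tends to a block diagonal matrix.
One block belongs to the old grid.
The other has all eigenvalues above $A$ if each new machine $j$ has a line to the old grid of weight greater than $Am_j$.
In that case $\kappa>A$ is preserved for small $\varepsilon$.

\emph{A chain with falling voltage.}
Start from two idle machines in phase with $\kappa>A$.
To a machine with voltage $r_0$, attach one new machine with line weight $1$ and stiffness $m_0<1/A$.
Give it the injection $rr_0/2$, where $r=(m_0+r_0\sqrt3/2)/(1+m_0)$.
Then $U_1(x_0,\cdot)$ has a critical point with voltage $r$ and line angle $\pi/6$.
Its Hessian
\begin{equation*}
 \begin{pmatrix}rr_0\sqrt3/2&r_0/2\\ r_0/2&1+m_0\end{pmatrix}
\end{equation*}
has determinant at least $r_0^2/2$ and is positive definite.
For small $m_0$ we have $r<0.9\,r_0$.
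Repeating this step, we obtain a grid with $\kappa>A$ and a non-degenerate local minimum at which the last two machines have phasors $v_a,v_b$ with $|v_b|\le0.9|v_a|$ and $|v_a|>0$ as small as we wish.

\emph{The ring.}
Attach a uniform ring of five idle machines with stiffness $1$, Laplacian $L'$ and phasors $v'_1,\dots,v'_5$.
Join the first to machine $a$ and the other four to machine $b$, by lines of weight $h=2A$.
Up to a constant,
\begin{equation*}
 U_1(x_0,\cdot)=\frac12v'^\dagger L'v'+\frac{1+h}2\sum_j\Big(|v'_j|-\frac1{1+h}\Big)^2-h\,\Re\Big[(\bar v_a-\bar v_b)v'_1+\bar v_b\sum_jv'_j\Big].
\end{equation*}
The first two terms are the potential of an idle ring in rescaled voltages.
Choose its line weight, independently of $v_a$ and $v_b$, so small that Lemma~\ref{lem:ring}(a) applies.
The two loop flows then form two disjoint circles of minima of these terms, parametrised by the global phase of the ring, and the Hessian is positive definite transversally to the circles.

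On both circles $\sum_jv'_j=0$.
There the last term is a sinusoid in the global phase, with amplitude at least $0.1\,h|v'_1||v_a|$.
Minimising in the transversal directions leaves, up to a constant, this sinusoid plus a remainder that is $O(|v_a|^2)$ in the $C^2$ norm.
For small $|v_a|$, there is thus a non-degenerate local minimum near each circle.
Both continue to stable equilibria of the same grid with $\kappa>A$.
\end{proof}

\section{Conclusion}\label{sec:VII}

For idle, lossless third-order grids satisfying~\eqref{eq:standing}, the connectivity criteria of Refs.~\cite{Sharafutdinov,BWR} can be strengthened from the stability of one equilibrium to the instability of all others with positive voltages.
The connectivity that this requires is exactly $\cos(2\pi/N)/[1+\cos(2\pi/N)]$ for $N\ge5$ machines, and exactly $1/2$ if the size is unrestricted.
No choice of topology, line strengths or machine parameters sustains a loop flow at a higher connectivity than the uniform ring does.

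The conclusion survives weak losses and injections in the sense of Corollary~\ref{cor:weak}, whose tolerance depends on the grid.
The examples of Section~\ref{sec:VI} show that it does not extend unchanged to finite losses, or at all to arbitrary injections.
For a fixed loss factor we have proved only the lower bound~\eqref{eq:lossy}.
Whether a finite threshold independent of $N$ exists in that case remains open.

\end{document}
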